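\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Near-Optimal Algorithms for Time-Varying Contextual Pricing and Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study contextual pricing and contextual search against a valuation function that drifts. The learner sees a context, posts a price, and is told only whether the price is at most the value. The valuation functions lie in the unit ball of an RKHS (reproducing kernel Hilbert space), and their total drift $P_T$ over $T$ rounds is measured in the RKHS norm. Optimal rates were known without drift and without contexts. We determine them when both are present, for every kernel and all $1\le P_T\le T$, up to factors polylogarithmic in $T$. For linear valuations in dimension $d$, the optimal pricing regret is $\min\{d^{1/4}\sqrt{TP_T},\,T^{2/3}P_T^{1/3}\}$ and the optimal search loss is $\min\{\sqrt d\,P_T,\sqrt{TP_T}\}$. For Mat\'ern kernels, the context-free exponents persist exactly when $\nu\ge d/2$. Our two algorithms, R-Price and M-Search, need no information about the drift, and R-Price runs in polynomial time.
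\end{abstract}

\section{Introduction}
We consider a seller who learns a valuation function from yes-or-no answers. In round $t$, an item with features $x_t$ arrives, the seller posts a price $p_t$, and the buyer accepts if $p_t$ is at most the value of the item. In \emph{contextual pricing}, the seller's loss is the revenue left uncollected. In \emph{contextual search}, it is the distance between price and value. Both problems are well understood for a fixed valuation. Without contexts, the optimal pricing regret is $\Theta(\log\log T)$~\cite{kleinberg}. For linear valuations in $\Real^d$, a line of work~\cite{cohen,lobel,intrinsic} led to pricing regret $O(d\log\log T+d\log d)$~\cite{liu}, and the optimal search loss was recently shown to be $\Theta(\sqrt d)$~\cite{cosson}. Lipschitz valuations~\cite{mao} and corrupted or noisy answers~\cite{krishnamurthy,density,sakaue} have also been studied.

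Tastes and market conditions change, and this is especially awkward for a seller. If a value falls slightly below the price, the whole sale is lost. If it rises, the buyer keeps accepting and the seller notices nothing. With contexts, the evidence of a change is also spread over items that may never be offered again.

The context-free version was solved by Paes Leme, Sivan, Teng and Worah~\cite{moving}. For a single value that moves adversarially by at most $\rho$ per round, the optimal loss per round is of order $\sqrt\rho$ in pricing and $\rho$ in search, up to logarithms. They also treat random drift, and unknown or varying speeds. With contexts, drift has been studied when the values contain random noise of a known log-concave law~\cite{javanmard,baby}. The noise supplies a convex likelihood, so methods for dynamic regret in online convex optimization apply; see~\cite{mixability,li} for recent bounds. The benchmark there is the best price against the noise, and the guarantees do not cover the noise-free model above. To our knowledge, the optimal rates for contextual pricing and search against a moving target were open, even for linear valuations.

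Our drift model comes from the work of Zhou and Shroff on time-varying Bayesian optimization~\cite{zhou}. They measure drift in the RKHS norm and run their algorithms on a Bayesian surrogate model that need not be correct. They account for drift by telescoping the change of the function over a window into one-step increments, which keeps the analysis free of the dimension of the feature space. Our analysis has a similar telescoping step, over dyadic windows, and we use a surrogate model in which the change over each window has a Laplace prior. Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time pricing algorithm and a deterministic search algorithm that work for every kernel. Neither knows the amount or the timing of the drift, and the contexts and the drift may react to past prices.
\item We prove lower bounds that match both guarantees, kernel by kernel, up to a power of $\log T$. A single function of the kernel governs both problems, and it is controlled by the maximum information gain.
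\item For linear valuations and long horizons, contexts multiply the rates of~\cite{moving} by $d^{1/4}$ in pricing and by $\sqrt d$ in search. For Mat\'ern kernels, we find a phase transition at smoothness $\nu=d/2$.
\end{itemize}

\section{Problem Statement and Preliminaries}
In round $t=1,\ldots,T$, the environment chooses a context $x_t\in\mathcal X$, a baseline $b_t\in\Real$ and a function $f_t:\mathcal X\to\Real$ such that the value
\[
v_t=b_t+f_t(x_t)
\]
lies in $[0,1]$. These choices may depend on the past, but not on the learner's coins in round $t$. The learner sees $(x_t,b_t)$ and posts $p_t$. It then observes $y_t=1$ if $p_t\le v_t$, and $y_t=-1$ otherwise. The usual model has $b_t=0$; a known baseline lets us state the lower bound for all kernels at once. The \emph{pricing regret} and the \emph{search loss} are
\[
\mathcal R(T)=\sum_{t=1}^T\big(v_t-p_t\mathbf 1\{p_t\le v_t\}\big),\quad
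\mathcal L(T)=\sum_{t=1}^T|v_t-p_t|.
\]
Our algorithms may name a number $p_t\notin[0,1]$. Its answer $y_t$ is then known in advance, and the nearest endpoint is posted instead. Thus every round costs at most $1$. It also costs at most $|v_t-p_t|$ in search, and in pricing when $y_t=1$.

\textbf{Regularity Assumptions.} Let $k$ be a positive semidefinite kernel on an arbitrary set $\mathcal X$, with $\max_xk(x,x)=1$. Write $\mathcal H$ for its RKHS, $\norm{\cdot}$ for the norm of $\mathcal H$, and $\varphi(x)=k(\cdot,x)$, so that $f(x)=\inner{f}{\varphi(x)}$. We assume $\norm{f_t}\le1$ for all $t$.

\textbf{Time-varying Assumptions.} Following~\cite{zhou}, we measure the drift by
\[
P_T=\sum_{t=1}^{T-1}\norm{f_{t+1}-f_t}.
\]
It may be distributed over time in any way.

\textbf{Complexity of the Kernel.} For $s\in(0,1]$, call $x_1,\ldots,x_m$ \emph{$s$-independent} if each $\varphi(x_i)$ is at distance at least $s$ from the span of $\varphi(x_1),\ldots,\varphi(x_{i-1})$. This distance is the posterior standard deviation of a Gaussian process with noise-free observations. Let $m(s)\in\{1,2,\ldots,\infty\}$ be the supremum of the lengths of such sequences. For $\eps\in(0,1]$, define
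\begin{equation}\label{eq:Gamma}
\Gamma(\eps)=\sup_{0<s\le1}\min\big\{s\sqrt{m(s)},\ s^2/\eps\big\}.
\end{equation}
The choice $s=1$ gives at least $1$, while $s<\eps$ gives less than $1$. Hence the supremum may be restricted to $s\ge\eps$, and $1\le\Gamma(\eps)\le1/\eps$. Since $\Gamma(\eps)$ is nonincreasing and $\eps\Gamma(\eps)$ is nondecreasing, $\Gamma$ is continuous. Our rates are
\begin{align*}
\Psi(T,P)&=\inf_{0<\eps\le1}\big\{T\eps+P\,\Gamma(\eps)/\eps\big\},\\
\Phi(T,P)&=\inf_{0<\eps\le1}\big\{T\eps+P\,\Gamma(\eps)\big\}.
\end{align*}

\textbf{Surrogate Model.} Both algorithms use a prior on whole sequences of values. As in~\cite{zhou}, it is a design tool and places no assumption on the environment. Put
\[
L=\lfloor\log_2T\rfloor+1,\quad A=20L^{3/2},\quad D=T^2L,\quad s_l=2^{-l}.
\]

We first split each context into scales. Keep subspaces $E_0,\ldots,E_L$ of $\mathcal H$, all initially $\{0\}$. When $x_t$ arrives, add $\varphi(x_t)$ to each $E_l$ with $l\ge1$ from which it is at distance at least $s_l$. Let $\Pi_l$ be the projection onto the updated $E_l$, and set $\psi_{t,l}=(\Pi_l-\Pi_{l-1})\varphi(x_t)$ for $l\in[L]$. As $\norm{\varphi(x_t)-\Pi_l\varphi(x_t)}\le s_l$ for $0\le l\le L$,
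\begin{equation}\label{eq:scales}
\norm{\psi_{t,l}}\le3s_l,\qquad
\Big\|\varphi(x_t)-\sum_{l=1}^L\psi_{t,l}\Big\|\le\frac1T .
\end{equation}
The space $E_{l-1}+E_l$ contains $\psi_{t,l}$ and only grows with time. We keep an orthonormal basis $e_{l,1},e_{l,2},\ldots$ of it, which we extend by Gram--Schmidt. The points added to $E_l$ are $s_l$-independent, so this basis never has more than $\min\{2m(s_l),T\}$ elements.

Next we split time into windows. For an integer $u\ge1$, let $u^-$ be $u$ with its lowest nonzero binary digit set to zero. Let $U_t$ be the set of positive terms of the sequence $t,t^-,(t^-)^-,\ldots$. Then $|U_t|\le L$, and the windows $(u^-,u]$ with $u\in U_t$ partition $(0,t]$.

Index the coordinates of $\Real^D$ by $(u,l,j)\in[T]\times[L]\times[T]$, and define $a_t\in\Real^D$ by
\[
a_t(u,l,j)=\mathbf 1\{u\in U_t\}\,\inner{e_{l,j}}{\psi_{t,l}}/s_l .
\]
A basis vector that is never created is read as $0$. One that is created after round $t$ is orthogonal to $\psi_{t,l}$, so $a_t$ is known when $x_t$ arrives. Let $\pi$ be the law on $\Real^D$ whose coordinates are independent with density $\frac12e^{-|z|}$. The surrogate value at resolution $\eps$ is
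\begin{equation}\label{eq:surrogate}
g_t^\eps(z)=b_t+\eps\inner{a_t}{z},\qquad z\sim\pi .
\end{equation}

\section{Main Results}
We describe the two algorithms, and then state their guarantees and the matching lower bounds.

\subsection{Algorithms}
R-Price (Algorithm~\ref{alg:price}) keeps the polyhedron $S$ of all $z$ that explain the answers since the last restart, up to a tolerance $\tau$. Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation of $g_t^\eps(z)$ under $\pi(\cdot\mid S)$. The algorithm can use these numbers, or any estimates with
\begin{equation}\label{eq:est}
|\hat\mu_t-\mu_t|\le\sigma_t/20,\qquad \sigma_t/2\le\hat\sigma_t\le2\sigma_t .
\end{equation}
When the surrogate is uncertain, it bisects. Otherwise it sells slightly below the mean, except that it occasionally probes above the mean at a random distance. An informative answer earns a credit $c_t$. Too many credits show that the resolution is too fine for the drift, and the algorithm restarts with $\eps$ doubled.

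\begin{algorithm}[t]
\caption{R-Price}\label{alg:price}
\DontPrintSemicolon
\KwIn{kernel $k$, horizon $T$}
Initialization: $\eps=T^{-1/2}$, $S=\Real^D$, $c=0$\;
\For{$t=1,\ldots,T$}{
observe $(x_t,b_t)$ and compute $a_t$\;
set $\tau=A\eps$, $w=120\tau$, $c_t=0$\;
\lIf{$Lw>1$}{post $0$ and go to the next round}
compute $\hat\mu_t,\hat\sigma_t$ satisfying~\eqref{eq:est}\;
\eIf{$\hat\sigma_t>40\tau$}{
\emph{bisect:} post $p_t=\hat\mu_t$ and set $c_t=1$\;
}{
draw at most one integer, each $j\ge0$ with $2^jw\le1$ having probability $w$\;
\eIf{some $j$ is drawn}{
\emph{probe:} post $p_t=\hat\mu_t+2^jw$, and set $c_t=2^j$ if $y_t=1$\;
}{
\emph{sell:} post $p_t=\hat\mu_t-w$, and set $c_t=1$ if $y_t=-1$\;
}
}
$S\leftarrow S\cap\{z:y_t(g_t^\eps(z)-p_t)\ge-\tau\}$\;
$c\leftarrow c+c_t$\;
\lIf{$c>LTw$}{restart: $\eps\leftarrow2\eps$, $S\leftarrow\Real^D$, $c\leftarrow0$}
}
\end{algorithm}

M-Search (Algorithm~\ref{alg:search}) runs all resolutions together. Each resolution votes on whether the guess should move up or down, through the odd, continuous and nondecreasing function
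\[
\chi(r)=\mathrm{sign}(r)\min\{(|r|-1)_+,1\}.
\]
The guess balances the votes. It exists because $H_t$ is continuous and has limits of opposite signs at $\pm\infty$.

\begin{algorithm}[t]
\caption{M-Search}\label{alg:search}
\DontPrintSemicolon
\KwIn{kernel $k$, horizon $T$}
Initialization: $\eps_i=2^{-i}$, $\tau_i=A\eps_i$, $\pi_i=\pi$ for $0\le i<L$\;
\For{$t=1,\ldots,T$}{
observe $(x_t,b_t)$ and compute $a_t$\;
set $h_{t,i}(z,p)=\chi\big((g_t^{\eps_i}(z)-p)/\tau_i\big)$\;
set $H_t(p)=\sum_i\tau_i\,\E_{z\sim\pi_i}h_{t,i}(z,p)$\;
post a root $p_t$ of $H_t$ and observe $y_t$\;
multiply the density of each $\pi_i$ by $1+\frac12y_th_{t,i}(z,p_t)$ and normalize\;
}
\end{algorithm}

Several ingredients come from earlier work. Cuts with a tolerance appear in~\cite{cohen}, cuts through a centroid in~\cite{lobel}, and random checks for a moving value in~\cite{moving}. One potential per scale is used in~\cite{liu}, and density updates that ignore a band around the guess in~\cite{density}. The rule for growing $E_l$ is the dictionary test of~\cite{engel}. Laplace variables on dyadic windows form the noise of the binary tree mechanism in differential privacy~\cite{dwork,chan}, and Laplace wavelet priors are known to suit functions with jumps~\cite{agapiou}. A drifting comparator is treated as one static object in~\cite{zhang,jacobsen}. The new step is Lemma~\ref{lem:mass} below: a single log-concave prior, built online from the kernel, gives nearly the best possible mass to every drifting sequence.

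\subsection{Regret Bounds}
In the next two theorems, $C$ is a universal constant.

\begin{thm}\label{thm:price}
For every kernel and every environment with $P_T\le P$, R-Price satisfies
\[
\E[\mathcal R(T)]\le CL^{5/2}\,\Psi(T,1+P).
\]
It can be implemented with a number of kernel evaluations and arithmetic operations that is polynomial in $T$.
\end{thm}

\begin{thm}\label{thm:search}
For every kernel and every environment, M-Search satisfies
\[
\mathcal L(T)\le CL^{9/2}\,\Phi(T,1+P_T).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix a kernel and $1\le P\le T$. Every randomized pricing algorithm has $\E[\mathcal R(T)]\ge\Psi(T,P)/64$ on some fixed sequence with $P_T\le P$ and $b_t=1/2$. Every randomized search algorithm has $\E[\mathcal L(T)]\ge\Phi(T,P)/8$ on some such sequence. This holds even if the algorithm knows $P$.
\end{thm}

Let $\gamma_n=\sup\frac12\ln\det(I+K)$ be the maximum information gain, where $K$ ranges over the Gram matrices of $n$ points, with repetitions allowed.

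\begin{cor}\label{cor:rates}
For every kernel,
\begin{equation}\label{eq:gain}
\Gamma(\eps)\le6\max_{n\le2/\eps^2}\gamma_n/\sqrt n .
\end{equation}
For $1\le P\le T$, the rates are as follows.
\begin{enumerate}
\item For the linear kernel on the unit ball of $\Real^d$,
\begin{align*}
\Psi&\asymp\min\{d^{1/4}\sqrt{TP},\ T^{2/3}P^{1/3}\},\\
\Phi&\asymp\min\{\sqrt d\,P,\ \sqrt{TP}\}.
\end{align*}
\item On $[0,1]^d$, for the squared exponential kernel and for Mat\'ern kernels with $\nu\ge d/2$, $\Psi\asymp\sqrt{TP}$ and $\Phi\asymp P$.
\item On $[0,1]^d$, for Mat\'ern kernels with $\nu<d/2$,
\[
\Psi\asymp T(P/T)^{\frac{2\nu+d}{2\nu+3d}},\qquad
\Phi\asymp T(P/T)^{\frac{2\nu+d}{2d}}.
\]
\end{enumerate}
The constants are universal in the first case and depend on the kernel in the others. In all three cases, the lower bounds also hold with $b_t=0$, up to constants of the same kind.
\end{cor}

\noindent\textbf{Remark.} (1) For $P\ge1$, replacing $P$ by $1+P$ at most doubles $\Psi$ and $\Phi$. The theorems therefore determine both minimax rates up to polylogarithmic factors, and not knowing $P$ costs at most such a factor. (2) With a single context, $\Gamma=1$, and $P=\rho T$ gives the rates $\sqrt\rho$ and $\rho$ per round of~\cite{moving}. (3) By~\eqref{eq:gain}, the same rates hold for any kernel with $\gamma_n=O(\sqrt n)$, even if $\mathcal H$ has infinite dimension. (4) The choice of the RKHS norm in~\cite{zhou} matters. If drift is measured in the supremum norm over the contexts, the factor $d^{1/4}$ becomes at least $\sqrt d$; see Section~\ref{sec:lower}. (5) We make no optimality claim for $P<1$. When the valuation is known to be fixed, the bounds of~\cite{liu,cosson} are better.

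\section{Proofs of Theorems}
Both upper bounds rest on a lower bound for the prior mass of the set of $z$ that track the true values. We prove it first. It is a deterministic statement about the realized sequence, so it is unaffected by the adaptivity of the environment.

\subsection{Representation of a Drifting Sequence}
For $\eps\in[1/T,1]$, define
\begin{align*}
G_\eps&=\{z:|g_t^\eps(z)-v_t|\le A\eps\ \text{ for all }t\in[T]\},\\
N(\eps)&=5L^2(1+P_T)\,\Gamma(\eps)/\eps .
\end{align*}

\begin{lemma}\label{lem:mass}
For every sequence $(x_t,b_t,f_t)_{t\le T}$ and every $\eps\in[1/T,1]$, we have $\pi(G_\eps)\ge e^{-N(\eps)}$.
\end{lemma}

\begin{proof}
Put $f_0=0$, and let $\Delta_u=f_u-f_{u^-}$ be the change over the window $(u^-,u]$. Then $f_t=\sum_{u\in U_t}\Delta_u$ and $\norm{\Delta_u}\le2$. The windows have at most $L$ different lengths, and windows of equal length are disjoint. Telescoping inside each window gives
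\begin{equation}\label{eq:telescope}
\sum_{u=1}^T\norm{\Delta_u}\le L\sum_{t=1}^T\norm{f_t-f_{t-1}}\le L(1+P_T).
\end{equation}
Using the bases as they stand after round $T$, define
\[
z^*(u,l,j)=s_l\inner{\Delta_u}{e_{l,j}}/\eps .
\]
Since $\psi_{t,l}$ lies in the span of the $e_{l,j}$,
\[
\eps\inner{a_t}{z^*}=\sum_{u\in U_t}\sum_l\inner{\Delta_u}{\psi_{t,l}}
=\Big\langle f_t,\sum_l\psi_{t,l}\Big\rangle .
\]
By~\eqref{eq:scales}, it follows that
\begin{equation}\label{eq:center}
|g_t^\eps(z^*)-v_t|\le1/T\le\eps\quad\text{for all }t .
\end{equation}
Let $Q$ be the law of $z^*+Z$ with $Z\sim\pi$. We need two facts about it.

\begin{claim}\label{clm:tube}
$Q(G_\eps)\ge1/2$.
\end{claim}

\begin{claim}\label{clm:kl}
$\KL(Q\|\pi)\le\sqrt2\,L^2(1+P_T)\Gamma(\eps)/\eps$.
\end{claim}

The data processing inequality for the event $G_\eps$ gives
\[
\KL(Q\|\pi)\ge Q(G_\eps)\ln\frac1{\pi(G_\eps)}-\ln2 .
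\]
By the claims, $\ln(1/\pi(G_\eps))\le2\KL(Q\|\pi)+2\ln2\le N(\eps)$. Here we used $\Gamma(\eps)/\eps\ge1$ and $2\sqrt2+2\ln2<5$. It remains to prove the claims.

\textbf{Proof of Claim~\ref{clm:tube}.} By~\eqref{eq:scales} and $|U_t|\le L$, we have $\norm{a_t}_\infty\le3$ and $\norm{a_t}_2\le3L$. A standard Laplace variable has moment generating function $(1-r^2)^{-1}\le e^{2r^2}$ for $|r|\le1/2$. With $\lambda=1/(6\sqrt L)$, this gives $\E e^{\pm\lambda\inner{a_t}{Z}}\le e^{L/2}$. By Markov's inequality,
\[
\mathbb P\big[|\inner{a_t}{Z}|>18L^{3/2}\big]\le2e^{-5L/2}.
\]
Since $T<2^L$, the union of these events over $t$ has probability at most $4e^{-5/2}<1/2$. Outside this union, \eqref{eq:center} gives $|g_t^\eps(z^*+Z)-v_t|\le(18L^{3/2}+1)\eps\le A\eps$ for all $t$.

\textbf{Proof of Claim~\ref{clm:kl}.} The divergence between a standard Laplace law shifted by $r$ and the unshifted law is
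\[
|r|+e^{-|r|}-1\le\min\{|r|,\,r^2/2\}.
\]
Fix $u$ and $l$. The vector $z^*(u,l,\cdot)$ has at most $2m(s_l)$ nonzero entries and Euclidean norm at most $s_l\norm{\Delta_u}/\eps$. Its contribution to $\KL(Q\|\pi)$ is thus at most
\begin{align*}
&\min\Big\{\frac{\sqrt{2m(s_l)}\,s_l\norm{\Delta_u}}{\eps},\ \frac{s_l^2\norm{\Delta_u}^2}{2\eps^2}\Big\}\\
&\quad\overset{(a)}{\le}\frac{\sqrt2\norm{\Delta_u}}{\eps}\min\Big\{s_l\sqrt{m(s_l)},\frac{s_l^2}{\eps}\Big\}\\
&\quad\overset{(b)}{\le}\sqrt2\norm{\Delta_u}\,\Gamma(\eps)/\eps,
\end{align*}
where (a) uses $\norm{\Delta_u}\le2$ and (b) uses~\eqref{eq:Gamma}. Summing over $l$ and $u$ and applying~\eqref{eq:telescope} proves the claim.
\end{proof}

A Gaussian prior would give only the quadratic term in the last minimum. The linear term is the reason for using a Laplace prior.

\subsection{Proof of Theorem~\ref{thm:price}}
We first assume that~\eqref{eq:est} always holds, and return to its implementation at the end. An \emph{epoch} is a maximal run of rounds with the same $\eps$. Cuts are made only when $Lw\le1$, in which case $1/T\le\eps\le1$. Since $y_t(v_t-p_t)\ge0$, every $z\in G_\eps$ satisfies every cut of the epoch. By Lemma~\ref{lem:mass}, throughout the epoch
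\begin{equation}\label{eq:alive}
\pi(S)\ge e^{-N(\eps)} .
\end{equation}
In the other direction, credits certify a loss of mass.

\begin{lemma}\label{lem:cut}
The cut in round $t$ multiplies $\pi(S)$ by at most $(3/4)^{c_t}$.
\end{lemma}

We now compare regret with credits. Let $r_t$ be the regret in round $t$ and $w_t$ the current value of $w$. Let $\E_t$ be the expectation over the draw of $j$, given $v_t$, the estimates and the past. We show that
\begin{equation}\label{eq:round}
\E_t[r_t]\le3Lw_t+3\E_t[c_t].
\end{equation}
This is clear if $Lw_t>1$ or if the algorithm bisects, since $r_t\le1$. In the remaining case, put $q_t=\min\{(v_t-\hat\mu_t)_+,1\}$. Suppose $q_t\ge w_t$, and take the largest $j$ with $2^jw_t\le q_t$. This $j$ is drawn with probability $w_t$, and its probe is accepted. Hence $\E_t[c_t]\ge2^jw_t\ge q_t/2$. Whether or not $q_t\ge w_t$, we therefore have
\begin{equation}\label{eq:gap}
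q_t\le w_t+2\E_t[c_t].
\end{equation}
As $1/w_t<T<2^L$, at most $L$ values of $j$ can be drawn. So a probe has probability at most $Lw_t$, and it costs at most $1$. A refused sale costs at most $1=c_t$, and an accepted sale costs at most $q_t+w_t$. With~\eqref{eq:gap},
\[
\E_t[r_t]\le Lw_t+\E_t[c_t]+q_t+w_t\le(L+2)w_t+3\E_t[c_t],
\]
which implies~\eqref{eq:round}.

A single credit is at most $1/w$, and $1/w\le Tw$ because $w\ge T^{-1/2}$. An epoch thus earns at most $LTw+Tw\le2LTw$ credits. Since $w$ doubles between epochs, $\sum_tc_t\le4LTw_T$. Summing~\eqref{eq:round} yields
\begin{equation}\label{eq:total}
\E[\mathcal R(T)]\le15\,\E[LTw_T].
\end{equation}

It remains to bound $w_T$. Note that $LTw=2400L^{5/2}T\eps$. Consider an epoch with resolution $\eps$ that ends in a restart. Its credits exceed $LTw$, so Lemma~\ref{lem:cut} and~\eqref{eq:alive} give
\[
LTw\le N(\eps)/\ln(4/3)\le4N(\eps).
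\]
Take any $\eps'\in(0,1]$. If $\eps\le\eps'$, then $LTw\le2400L^{5/2}T\eps'$. If $\eps>\eps'$, then $LTw\le20L^2(1+P)\Gamma(\eps')/\eps'$ by monotonicity. Taking the infimum over $\eps'$,
\[
LTw\le2400L^{5/2}\Psi(T,1+P).
\]
The first epoch satisfies this bound whether or not it ends, because $\Psi(T,1+P)\ge\sqrt T$. Hence $LTw_T\le4800L^{5/2}\Psi(T,1+P)$, and~\eqref{eq:total} gives the regret bound.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $X=g_t^\eps(z)$ with $z\sim\pi(\cdot\mid S)$, where $S$ is taken before the cut. The set $S$ is convex and $\pi$ is log-concave, so $X$ is log-concave or constant. A nonconstant log-concave variable with mean $\mu_t$ and standard deviation $\sigma_t$ has the following properties~\cite[Sec.~5]{lv07}:
\begin{enumerate}
\item each side of $\mu_t$ has probability at least $1/e$;
\item its density is at most $1/\sigma_t$;
\item $\mathbb P[|X-\mu_t|\ge r\sigma_t]\le e^{1-r}$ for all $r\ge0$.
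\end{enumerate}
We must bound the probability that $y_t(X-p_t)\ge-\tau$.

In a bisection round, \eqref{eq:est} gives $\sigma_t>20\tau$. The event then implies $y_t(X-\mu_t)\ge-\sigma_t/10$. By the first two properties, its probability is at most $1-1/e+1/10<3/4$.

In any other round, \eqref{eq:est} gives $\sigma_t\le80\tau$ and $|\hat\mu_t-\mu_t|\le4\tau$. There is nothing to prove if $c_t=0$. If $c_t\ge1$, then $p_t=\hat\mu_t+y_tc_tw$, and the event implies
\[
|X-\mu_t|\ge c_tw-5\tau\ge115c_t\tau\ge1.4\,c_t\sigma_t .
\]
For constant $X$ this has probability zero. Otherwise, the third property bounds its probability by $e^{1-1.4c_t}\le e^{-0.4c_t}\le(3/4)^{c_t}$.
\end{proof}

\textbf{Running Time.} The vectors $a_t$ are computed from the Gram matrix of the contexts by Gram--Schmidt. For~\eqref{eq:est}, we use a standard consequence of ellipsoidal rounding and hit-and-run~\cite{gls,lv06}. Suppose that a polytope in $[-R,R]^D$ contains a given ball of radius $r$. Then the density proportional to $e^{-\norm{z}_1}$ on it can be sampled to total variation error $\beta$ in time polynomial in $D$, $R$, $\ln(1/r)$, $\ln(1/\beta)$ and the number of facets.

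Our polyhedron $S$ has at most $T$ facets. Since $1+P_T\le2T$ and $\Gamma(\eps)/\eps\le\eps^{-2}\le T$, \eqref{eq:alive} gives $\pi(S)\ge e^{-M}$ with $M=10L^2T^2$. Intersect $S$ with the cube of radius $R=M+\ln(D/\beta)$, where $\beta\le1/2$. This changes $\pi(\cdot\mid S)$ by at most $\beta$ in total variation. The resulting polytope has volume at least $e^{-M}/2$. It therefore contains a ball of radius $e^{-\mathrm{poly}(T,\ln(1/\beta))}$, which linear programming finds.

By the third property above, $\E(X-\mu_t)^4=O(\sigma_t^4)$. Median-of-means estimates from $O(L)$ samples, with $\beta$ a small inverse polynomial in $T$, thus satisfy~\eqref{eq:est} in all rounds with probability at least $1-1/T$. Inequalities~\eqref{eq:alive} and~\eqref{eq:total} did not use~\eqref{eq:est}, and $Lw_T\le\max\{2,Lw_1\}$ always holds. So the failure event changes only the constant $C$. \qed

\subsection{Proof of Theorem~\ref{thm:search}}
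Let $W_i$ be the unnormalized mass at resolution $\eps_i$ after $T$ rounds:
\[
W_i=\int\prod_{t=1}^T\Big(1+\frac12y_th_{t,i}(z,p_t)\Big)\,d\pi(z).
\]
It is the product of the normalizing constants of the updates of $\pi_i$. Using $\ln(1+r)\le r$ and the choice of $p_t$,
\begin{equation}\label{eq:balance}
\sum_i\tau_i\ln W_i\le\frac12\sum_{t=1}^Ty_tH_t(p_t)=0 .
\end{equation}

Let $M_i$ be the number of rounds with $|v_t-p_t|\ge3\tau_i$. Each $\eps_i$ lies in $[1/T,1]$, and for $z\in G_{\eps_i}$,
\[
y_t\big(g_t^{\eps_i}(z)-p_t\big)\ge|v_t-p_t|-\tau_i .
\]
So $y_th_{t,i}(z,p_t)$ is nonnegative in every round, and it equals $1$ in the rounds counted by $M_i$. Lemma~\ref{lem:mass} gives $\ln W_i\ge M_i\ln(3/2)-N(\eps_i)$. Every factor in $W_i$ is at least $1/2$ and $M_i\le T$, so also $\ln W_i\ge M_i\ln(3/2)-2T$. Substituting into~\eqref{eq:balance}, for every $\eps\in(0,1]$,
\begin{align}
\ln\frac32\sum_i\tau_iM_i&\le\sum_i\tau_i\min\{N(\eps_i),2T\}\nonumber\\
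&\overset{(a)}{\le}4AT\eps+5AL^3(1+P_T)\Gamma(\eps).\label{eq:counts}
\end{align}
In (a), we used $2T$ for the indices with $\eps_i\le\eps$, which gives a geometric sum. For the other indices, of which there are at most $L$, we used $N(\eps_i)$ and $\Gamma(\eps_i)\le\Gamma(\eps)$.

Finally, every $r\ge0$ satisfies
\[
\min\{r,1\}\le3\tau_{L-1}+6\sum_i\tau_i\mathbf 1\{r\ge3\tau_i\}.
\]
Indeed, if $r\ge3\tau_{L-1}$, take the least $i$ with $r\ge3\tau_i$. Either $i=0$ and $6\tau_0\ge1$, or $r<3\tau_{i-1}=6\tau_i$. Since $T\tau_{L-1}\le2A$, summing over the rounds gives $\mathcal L(T)\le6A+6\sum_i\tau_iM_i$. The theorem follows from~\eqref{eq:counts} and $\Phi(T,1+P_T)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We redraw a small random function in consecutive blocks, as is usual under a variation budget (see, e.g.,~\cite{cai}). For search, choose $\eps\in(0,1]$ with $T\eps=P\Gamma(\eps)$, and set $n=1$. For pricing, choose $\eps\in(0,1]$ with $T\eps=P\Gamma(\eps)/\eps$, and set $n=\lceil1/\eps\rceil$. Such an $\eps$ exists because $\Gamma$ is continuous, $\Gamma\ge\Gamma(1)=1$ and $P\le T$. In each case the relevant rate, $\Phi$ or $\Psi$, is at most $2T\eps$, and
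\begin{equation}\label{eq:enough}
nP\,\Gamma(\eps)/\eps\ge T .
\end{equation}

Pick $s\ge\eps$ for which the minimum in~\eqref{eq:Gamma} is at least $\Gamma(\eps)/\sqrt2$. Put
\[
m=\min\{m(s),\lfloor s^2/\eps^2\rfloor\},\qquad r=\eps\sqrt m/s .
\]
Then $s\sqrt m\ge\Gamma(\eps)/2$ and $r\le1$. Take $s$-independent points $x^1,\ldots,x^m$. Let $e_1,\ldots,e_m$ be the Gram--Schmidt basis of their features, and let $\alpha_i=\inner{e_i}{\varphi(x^i)}\ge s$.

In each block, draw fresh independent uniform signs $\xi_1,\ldots,\xi_m$, and use the function
\[
f=\frac\eps4\sum_{i=1}^m\frac{\xi_i}{\alpha_i}\,e_i .
\]
A block has $m$ stages, and stage $i$ presents $x^i$ for $n$ rounds. We have $\norm f\le r/4$, so all values lie in $[1/4,3/4]$. Use $J=\lceil2P/r\rceil$ blocks. The drift is at most $(J-1)r/2\le P$. The number of stages is
\[
Jm\ge2Ps\sqrt m/\eps\ge P\,\Gamma(\eps)/\eps .
\]
By~\eqref{eq:enough}, the stages cover at least $T$ rounds, and we stop after round $T$.

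Consider stage $i$ of some block. Fix the learner's coins and the signs of all earlier stages. Since $e_j\perp\varphi(x^i)$ for $j>i$, the past does not depend on $\xi_i$, and the current value does not depend on later signs. The value is thus $v$ or $v+\eps/2$ with equal probability, for some fixed $v\ge1/4$.

In search, each round has expected loss at least $\eps/4$. The total is at least $T\eps/4\ge\Phi(T,P)/8$.

In pricing, follow the learner through a complete stage with the low value $v$. If it ever posts a price above $v$, it loses at least $1/4$. If it never does, then it receives the same answers and posts the same prices under the high value, where it loses at least $n\eps/2\ge1/2$. Each complete stage thus costs at least $1/8$ in expectation. Since $T\eps^2\ge1$, we have $T\ge n$, and the number of complete stages is $\lfloor T/n\rfloor\ge T/(2n)\ge T\eps/4$. The total is at least $T\eps/32\ge\Psi(T,P)/64$.

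In both problems, some fixed choice of the signs is at least as costly as the average. \qed

To justify Remark~(4), let the contexts be the standard basis of $\Real^d$, and take $s=1$ and $m=d$. A new block changes each value by at most $\eps/2$. A budget $P$ in the supremum norm therefore allows $\lceil2P/\eps\rceil$ blocks. For $T\ge d^2P$ and $\eps=\sqrt{dP/T}$, the same argument gives pricing regret at least $\sqrt{dTP}/32$.

\subsection{Proof of Corollary~\ref{cor:rates}}
\textbf{Information Gain.} Fix $s\ge\eps$, and let $m=\min\{m(s),\lfloor s^2/\eps^2\rfloor\}$. The minimum in~\eqref{eq:Gamma} is at most $s\sqrt{2m}$. The Gram matrix $K$ of $m$ points that are $s$-independent has $\det K\ge s^{2m}$. Repeat each point $q=\lceil s^{-2}\rceil$ times, which gives $n=mq\le2m/s^2\le2/\eps^2$ points. By Minkowski's determinant inequality,
\[
2\gamma_n\ge\ln\det(I+qK)\ge m\ln(1+qs^2)\ge m\ln2 .
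\]
Hence $s\sqrt{2m}\le2m/\sqrt n\le(4/\ln2)\gamma_n/\sqrt n$, which proves~\eqref{eq:gain}.

\textbf{Linear and Squared Exponential Kernels.} For the linear kernel, $m(s)=d$ for all $s$, so $\Gamma(\eps)=\min\{\sqrt d,1/\eps\}$. For the squared exponential kernel, $\gamma_n=O((\ln n)^{d+1})$~\cite{srinivas}, so $\Gamma\asymp1$ by~\eqref{eq:gain}.

\textbf{Mat\'ern Kernels.} We use two standard facts~\cite{wendland,kanagawa}. The RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Also, every $\varphi(x)$ is within $O(n^{-\nu/d})$ of the span of the features of a regular grid with at most $n$ points.

Let $\lambda_1\ge\cdots\ge\lambda_m$ be the eigenvalues of the Gram matrix of an $s$-independent sequence. The second fact gives $\sum_{j>n}\lambda_j=O(mn^{-2\nu/d})$ for every $n\ge1$. Together with $\lambda_1\le m$, this gives $\lambda_j=O(mj^{-1-2\nu/d})$. Using $m!\ge(m/e)^m$,
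\[
s^2\le\Big(\prod_{j=1}^m\lambda_j\Big)^{1/m}=O(m^{-2\nu/d}).
\]
Conversely, take a regular grid with $n^d$ points. A smooth bump of width $\Theta(1/n)$ that equals $1$ at one grid point and $0$ at the others has norm $O(n^\nu)$. By the reproducing property, the grid is $\Omega(n^{-\nu})$-independent. Hence $m(s)\asymp s^{-d/\nu}$. By~\eqref{eq:Gamma}, $\Gamma\asymp1$ if $\nu\ge d/2$, and $\Gamma(\eps)\asymp\eps^{-(d-2\nu)/(d+2\nu)}$ otherwise. In every case, the stated rates follow by minimizing over $\eps$.

\textbf{Removing the Baseline.} Suppose that some $g\in\mathcal H$ with $\norm g\le1$ satisfies $g\ge\kappa>0$ on the contexts used. In Section~\ref{sec:lower}, take $b_t=0$ and replace $f$ by $g/2+\kappa f$. The values then lie in $[\kappa/4,3/4]$, and the argument gives the same lower bounds multiplied by $\kappa$. For the squared exponential and Mat\'ern kernels, take $g=\varphi(x_0)$ for any $x_0$ in the cube. For the linear kernel, let $g$ be the first coordinate. If $d=1$, use the single context $1$. If $d\ge2$, restrict the domain to the points $(\mathbf e_1+\mathbf e_i)/\sqrt2$ with $2\le i\le d$, where the $\mathbf e_i$ form the standard basis. These points are $2^{-1/2}$-independent, so $\Gamma$ decreases by a factor of at most $2$, and $\kappa=2^{-1/2}$. \qed

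\section{Conclusion}
We determined the minimax rates of contextual pricing and contextual search under an RKHS-norm variation budget $1\le P\le T$, for every kernel and up to polylogarithmic factors. Both rates are attained without knowledge of the drift, and the pricing rate is attained in polynomial time. We have not optimized the constants or the powers of $\log T$. The measures used by M-Search need not be log-concave, and we do not know a polynomial-time algorithm with the same search loss.

\end{document}
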